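\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Etr}{\mathbb{E}_{\rm train}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}

\title{Exact Penalization and Nearly Minimax Convergence of Trained
Conditional Pseudo-Reversible Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
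\maketitle

\begin{abstract}
We analyze the conditional pseudo-reversible normalizing flow, a surrogate model
whose encoder and decoder are independent single-hidden-layer networks coupled
only by a penalty. Yang et al.\ proved an existence theorem for this model in
Kullback--Leibler (KL) divergence, treating the networks as invertible and
imposing conditions on the densities they generate. We remove these hypotheses
and prove convergence of the networks that minimize the training loss. First,
the trained model is consistent in KL divergence for every target with finite
moments and finite conditional entropy, in both forward and inverse problems.
Second, for the Gaussian-tailed targets of the earlier analysis and networks with
two bounded derivatives, the penalty is exact: above a finite weight, an excess
loss $\Delta$ forces a KL error $O(\Delta\log(1/\Delta))$ as $\Delta\to0$. This
replaces a square-root bound and is sharp for outputs of dimension at least two.
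Third, for targets of smoothness $\beta\ge1$ in total dimension $D$, training on
$N$ samples with a fixed penalty weight attains the minimax KL rate
$N^{-2\beta/(2\beta+D)}$ up to logarithmic factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Propagating uncertainty through a physical model requires many samples of the
output for a given input, and solving the associated inverse problem requires
many samples of the input for a given output. If simulations are expensive and
the law of the noise is unknown, it is natural to learn a sampler for these
conditional distributions from input--output pairs. The error of the sampler then
enters every quantity computed from it, so one needs to know whether training
reduces this error, and how quickly.

Normalizing flows provide such samplers, usually through architectures that are
invertible by design. The pseudo-reversible normalizing flow (PR-NF) of Yang et
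al.~\cite{Y23,Y24} uses two ordinary networks, an encoder $h$ and a decoder $g$.
It minimizes $\cL_1+\lambda\cL_2$, where $\cL_1$ is the change-of-variables loss
of $h$ and $\cL_2$ penalizes the failure of $g$ to invert $h$. Free-form flows
\cite{FFF} and flow autoencoders \cite{FIF,NAE} rest on a similar relaxation.

The closest earlier result is the main theorem of \cite[Section 4.3]{Y24}, which
builds on \cite{Y23}. It asserts that, for a Gaussian-tailed target with a
bi-Lipschitz transport map, there exist networks with arbitrarily small
conditional Kullback--Leibler (KL) error. Its key estimate has the form
\begin{equation}\label{eq:old}
 \KL\le \tL_1-H+C\big(\tL_2+\tL_2^{1/2}\big),
\end{equation}
where $\tL_1,\tL_2$ are the losses in continuous form and $H$ is the conditional
entropy. The argument uses the inverses of both networks, a likelihood-ratio
bound for the encoder density, and a score bound for the decoder density. It
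estimates the Monte Carlo error for fixed networks only, and it gives no rate.
The analysis of free-form flows in \cite{FFF} likewise assumes a globally
invertible encoder, and bounds a divergence between smoothed distributions.
Inversion errors in progressively trained flows are treated in \cite{Cheng},
where they lead to mixed KL--Wasserstein bounds.

More is known when invertibility is built in. KL approximation by neural ODEs is
studied in \cite{AGR}, and statistical guarantees for invertible models are given
in \cite{Irons,WM,MRWZ,VINA}. Extending \cite{WM}, Li \cite{Li} obtains the
conditional KL rate $N^{-2\beta/(2\beta+D)}$ for triangular maps on a cube,
densities bounded below, and $\beta>D/2$. For conditional diffusion models see
\cite{TLY}. For conditional flow matching, \cite{HLH} obtains a KL rate equal to
the square root of the regression rate for a spline network class, and the
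minimax rate in a two-component mixture model. These results do not apply to the
PR-NF, whose loss is not a likelihood and whose sampler is not the inverse of its
encoder.

This paper gives a convergence theory for the trained PR-NF, with the loss of
\cite{Y24} unchanged and with neither network assumed invertible. There are three
results.
\begin{itemize}
\item \emph{Exact penalization} (Theorem~\ref{thm:exact}). For bi-Lipschitz
targets and maps with two bounded derivatives, the penalty is exact, in the sense
familiar from constrained optimization \cite{HM}. Moreover,
\[
 \KL\le C\big[(\tL_1-H)_++\tL_2\log(e+1/\tL_2)\big].
\]
The square root in \eqref{eq:old} is gone, and the logarithm is necessary when
the output has dimension at least two.
\item \emph{Consistency} (Theorem~\ref{thm:cons}). Minimizers of the training
loss converge in expected KL divergence for every target with finite moments and
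finite conditional entropy. The target need not be smooth, bounded or positive.
\item \emph{Nearly minimax rate} (Theorems~\ref{thm:rate} and \ref{thm:lower}).
For every smoothness $\beta\ge1$ and with unbounded outputs, the KL error is
$N^{-2\beta/(2\beta+D)}$ up to logarithms. Under derivative constraints, a weight
$\lambda$ independent of $N$ suffices. No estimator has a better exponent.
\end{itemize}
To our knowledge, these are the first statistical KL guarantees for an
encoder--decoder flow whose reversibility is imposed only by a penalty.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:model} the
model. The theorems are proved in Section~\ref{sec:analysis}.
Section~\ref{sec:examples} applies them to noise models and establishes
sharpness, and Section~\ref{sec:con} concludes.

\section{Problem setting}\label{sec:problem}

Let $W=(X,Y)\in\R^d\times\R^s$ and $D=d+s$, and suppose that $Y$ has a
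conditional density $p(y|x)$ given $X=x$. The motivating case is a physical model
$Y=f(X)+\varepsilon(X)$. We do not use the additive form, so the inverse problem
is obtained by exchanging $X$ and $Y$. The training set consists of independent
copies $W_1,\dots,W_N$ of $W$. We write $\Etr$ for expectation over this set, and
$\E$, $\PP$ for expectation and probability over a new $W$ with the networks held
fixed. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm
$\|\cdot\|$. The symbol $J$ denotes the Jacobian matrix in the second argument.

Let $Z$ be standard normal in $\R^s$, with density $\phi$. A $C^1$ decoder $g$
generates $g(x,Z)$ as a surrogate for $Y$ given $X=x$. By the area formula and
Sard's theorem, the absolutely continuous part of the law of $g(x,Z)$ has density
\begin{equation}\label{eq:q}
 q(y|x)=\sum_{z:\ g(x,z)=y,\ \det J_g(x,z)\ne0}\frac{\phi(z)}{|\det J_g(x,z)|},
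\end{equation}
and for almost every $y$ the sum includes all preimages of $y$. Put
$v=\log(p/q)$. The KL divergence and the squared Hellinger distance between the
true and generated conditional laws, averaged over $X$, are
\[
 \KL(g)=\E v,\qquad \Hel(g)=2-2\E e^{-v/2}\le\KL(g).
\]
When $X$ is uniform on a bounded domain, $\Etr\KL(g)$ is the error studied in
\cite{Y24}, divided by the volume of the domain.

\subsection{Challenges in the absence of exact reversibility}

Two difficulties are specific to this model. If the encoder is not injective, the
change-of-variables expression can have total mass greater than one. The loss can
then fall below the entropy, and a small loss says nothing by itself about $q$.
In addition, the penalty is linear in the error of a Jacobian determinant,
whereas the KL divergence is quadratic in it. To reach the optimal rate, the two
networks must therefore invert each other much more accurately than they
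approximate the true transport map.

\section{The conditional PR-NF model}\label{sec:model}

\subsection{The architecture}

For $B\ge1$, let $\cF(n,B)$ be the set of pairs $(h,g)$ in which each of the two
maps has the form
\begin{equation}\label{eq:net}
 (x,y)\longmapsto y+\sum_{j=1}^n\alpha_j\,\sigma\big(\xi_j\cdot(x,y)+b_j\big),
 \qquad \sigma=\tanh,
\end{equation}
with all entries of $\alpha_j\in\R^s$, $\xi_j\in\R^D$ and $b_j\in\R$ in $[-B,B]$.
The two maps share no parameters. We omit the identity components in $x$ that are
carried along in \cite{Y24}.

\begin{remark}\label{rem:skip}
Without the term $y$ in \eqref{eq:net}, a $\tanh$ decoder has bounded range, and
$\KL(g)=\infty$ whenever $Y$ is unbounded. Skip connections can be avoided by
using the softplus function $\mathrm{sp}(t)=\log(1+e^t)$. All proofs below apply
unchanged to
$\sigma(t)=\int_0^1\tanh(t+\theta)\,d\theta=\mathrm{sp}(2t+2)-\mathrm{sp}(2t)-1$.
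Since $t=\mathrm{sp}(t)-\mathrm{sp}(-t)$, the map \eqref{eq:net} is then a plain
single-hidden-layer softplus network with $2n+2s$ neurons.
\end{remark}

For $K\ge1$, we call a pair of maps $(h,g)$, not necessarily networks,
\emph{$K$-regular} if for every $x$ in the support of $X$,
\begin{equation}\label{eq:reg}
 |h(x,0)|,\ |g(x,0)|,\ \|J_h\|,\ \|J_g\|\le K,\qquad
 J_h(x,\cdot)\text{ and }J_g(x,\cdot)\text{ are $K$-Lipschitz}.
\end{equation}
These are upper bounds only, so a regular map may fold or be constant. Every pair
in $\cF(n,B)$ is $CnB^3$-regular, with $C=C(d,s)$.

\subsection{The loss function}

Put $T(x,y)=g(x,h(x,y))$ and
\[
 m=\phi(h)\,|\det J_h|,\qquad r=|T-y|^2+|\det J_T-1|.
\]
The training loss of \cite{Y24} is
\[
 \cL=\cL_1+\lambda\cL_2,\qquad
 \cL_1=-\frac1N\sum_{i=1}^N\log m(W_i),\qquad
 \cL_2=\frac1N\sum_{i=1}^N r(W_i).
\]
A pair $(\hat h,\hat g)$ is \emph{trained over} a class if it belongs to the
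class, depends measurably on the data, and minimizes $\cL$ over the class to
within $1/N$. The continuous losses are $\tL_1=-\E\log m$ and $\tL_2=\E r$. With
$H=-\E\log p(Y|X)$, define
\[
 u=\log(p/m),\qquad \ell=u+\lambda r,\qquad
 \Delta=\E\ell=\tL_1+\lambda\tL_2-H,\qquad
 \Delta_N=\frac1N\sum_{i=1}^N\ell(W_i).
\]
Since $\Delta_N-\cL$ does not depend on the pair, training minimizes $\Delta_N$.

\section{Convergence analysis}\label{sec:analysis}

Section~\ref{sec:cont} relates the continuous loss to the generated density.
Section~\ref{sec:approx} constructs networks with small loss, and
Section~\ref{sec:mc} bounds the Monte Carlo error uniformly over networks. These
estimates are combined in Section~\ref{sec:kl}. The constants $c,C>0$ may change
from line to line. Unless stated otherwise, they depend only on the dimensions
and on those of $A,\beta,K$ that occur in the statement. We use the function
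\[
 \psi(t)=t+e^{-t}-1,\qquad\text{which satisfies}\qquad
 \max\{(1-e^{-t/2})^2,\ t-1\}\le\psi(t)\le t^2e^{|t|}.
\]

\subsection{The loss function in continuous form}\label{sec:cont}

For a $K$-regular pair, let
\[
 \rho=|T-y|+|\det J_T-1|,\qquad a=\frac1{16K^{4s-1}},\qquad G=\{\rho\le a\}.
\]
The function $\rho$ is Lipschitz in $y$, with a constant depending only on $s$
and $K$, and $(\rho\wedge1)^2\le2(r\wedge1)$. When $x$ is fixed, we drop it from
the notation and identify sets with their sections at $x$.

\begin{lemma}\label{lem:local}
Let $(h,g)$ be $K$-regular and fix $x$. Then $h$ is injective on $G$, and hence
$\int_Gm\,dy\le1$. For each $y\in G$ there is exactly one point $\zeta(y)$ within
distance $t_0=1/(4K^{2s})$ of $h(y)$ such that $g(\zeta(y))=y$. On $G$, the
function $q_0=\phi(\zeta)/|\det J_g(\zeta)|$ satisfies
\begin{equation}\label{eq:local}
 q_0\le q,\qquad |\log(q_0/m)|\le\frac{3s}{a}(1+|y|)\rho.
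\end{equation}
\end{lemma}

\begin{proof}
Put $\kappa=1/(2K^{2s-1})$, so that $t_0=\kappa/(2K)$ and $a=\kappa t_0/2$. Let
$y\in G$. Since $\det J_T(y)\ge1/2$, both $J_h(y)$ and $J_g(h(y))$ have
determinant at least $1/(2K^s)$ in absolute value. Their least singular values
are therefore at least $\kappa$. On the closed balls of radius $t_0$ about $y$
and $h(y)$, the Jacobians differ from their central values by at most $\kappa/2$.
Thus $h$ and $g$ are injective on these balls and multiply distances by at least
$\kappa/2$.

If $y,y'\in G$ and $h(y)=h(y')$, then $T(y)=T(y')$. Hence $|y-y'|\le2a\le t_0$,
and so $y=y'$. It follows that $\int_Gm=\int_{h(G)}\phi\le1$.

The map $z\mapsto z-J_g(h(y))^{-1}(g(z)-y)$ is a $\frac12$-contraction on the ball
about $h(y)$, and it moves the center by at most $\rho(y)/\kappa\le t_0/2$. Its
unique fixed point is $\zeta(y)$, and $|\zeta(y)-h(y)|\le2\rho(y)/\kappa$. By
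\eqref{eq:q}, $q_0\le q$. On this ball $\log|\det J_g|$ is
$2sK/\kappa$-Lipschitz, and $|h(y)|\le K(1+|y|)$. Therefore
\begin{align*}
 \Big|\log\frac{q_0}m\Big|
 &\le\Big|\log\frac{\phi(\zeta)}{\phi(h)}\Big|
   +\Big|\log\frac{|\det J_g(\zeta)|}{|\det J_g(h)|}\Big|+|\log\det J_T|\\
 &\le\frac{4K}\kappa(1+|y|)\rho+\frac{4sK}{\kappa^2}\rho+2\rho
 \le\frac{3s}a(1+|y|)\rho.\qedhere
\end{align*}
\end{proof}

A first consequence is that, for large $\lambda$, the loss nearly dominates the
negative log-likelihood of the decoder. This needs no assumption on the target.

\begin{lemma}\label{lem:point}
There is $C_*=C_*(d,s)\ge1$ such that, for $(h,g)\in\cF(n,B)$, $\lambda>0$, every
$x$ and almost every $y$,
\begin{align}
 -\log q&\le|y|^2+C_*(nB)^2,\label{eq:floor}\\
 -\log q&\le-\log m+\lambda r+C_*(nB^3)^{8s+2}(1+|y|)^4/\lambda.\label{eq:point}
\end{align}
\end{lemma}

\begin{proof}
Take $K=CnB^3$. Since $|g(z)-z|\le\sqrt s\,nB$, Brouwer's theorem gives a
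preimage $z$ of $y$ with $|z|\le|y|+\sqrt s\,nB$. For almost every $y$ we have
$q(y)\ge K^{-s}\phi(z)$, which gives \eqref{eq:floor}. Next,
\[
 \log m-\log q\le t\,(\rho\wedge1),\qquad\text{where } t=CK^2a^{-1}(1+|y|)^2.
\]
On $G$ this follows from \eqref{eq:local}. Off $G$ it follows from
\eqref{eq:floor}, $m\le K^s$ and $\rho\wedge1\ge a$. Finally,
$t(\rho\wedge1)\le\lambda r+t^2/(2\lambda)$.
\end{proof}

To work with a fixed $\lambda$, we use the conditional form of the assumption
that \cite{Y24} makes on the target.

\begin{assum}\label{ass:lip}
We have $p=p_k:=\phi(k)|\det J_k|$, where each $k(x,\cdot)$ is a $C^1$
diffeomorphism of $\R^s$ and $|k(x,0)|,\ \|J_k\|,\ \|J_k^{-1}\|\le A$.
\end{assum}

Under this assumption $k(X,Y)$ is standard normal given $X$, and $1+|k(x,y)|$ is
comparable to $1+|y|$. Consequently $p\le A^s$, and for $K$-regular pairs
\begin{equation}\label{eq:tails}
 u\ge-C(1+|y|^2),\qquad
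 \E\big[(1+|Y|^2)\one_{|Y|>t}\big]\le Ce^{-ct^2}\quad(t\ge0).
\end{equation}
We introduce the quantities
\begin{align*}
 \cM&=1-\E[\one_Ge^{-u}], & \cD&=\cM+\E[\one_G(1-e^{-u/2})^2],\\
 \cE&=\E[r\wedge1], & \cE'&=\E[(1+|Y|^2)(r\wedge1)].
\end{align*}
Lemma~\ref{lem:local} gives $\cM\ge0$, and \eqref{eq:tails} gives
\begin{equation}\label{eq:EE}
 \cE'\le(1+t^2)\cE+Ce^{-ct^2}\qquad(t\ge0).
\end{equation}

Off $G$, the encoder may lower the loss by an amount of order $1+|y|^2$, while
the penalty at that point may be only a constant multiple of $\lambda$. The next
lemma shows that the difference is paid for at nearby points of higher
probability. This is what makes the penalty exact on an unbounded domain.

\begin{lemma}\label{lem:shift}
Under Assumption~\ref{ass:lip}, every $K$-regular pair satisfies
$\E[(1+|Y|^2)\one_{G^c}]\le C\cE$.
\end{lemma}

\begin{proof}
Fix $x$, and put $S=k(\{\rho>a\})$ and $S'=k(\{\rho>a/2\})$. Since
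$\rho\circ k^{-1}$ is Lipschitz, $S'$ contains the closed $t$-neighborhood of $S$
for some $t=t(s,A,K)\in(0,1]$. On $\{|z|\ge2\}$, the map $\pi(z)=z-tz/|z|$ is
injective and has Jacobian determinant $(1-t/|z|)^{s-1}\ge2^{1-s}$. It maps
$S\cap\{|z|\ge2\}$ into $S'$, and
\[
 \phi(\pi(z))=e^{t|z|-t^2/2}\phi(z)\ge c(1+|z|^2)\phi(z).
\]
Changing variables on $\{|z|\ge2\}$, and using $S\subset S'$ on $\{|z|<2\}$, we
obtain $\int_S(1+|z|^2)\phi\le C\int_{S'}\phi$. After averaging over $x$, this
gives $\E[(1+|Y|^2)\one_{G^c}]\le C\,\PP(\rho>a/2)\le C\cE$.
\end{proof}

\begin{lemma}\label{lem:enc}
Under Assumption~\ref{ass:lip}, there is $\lambda_0=\lambda_0(s,A,K)\ge2$ such
that, for $\lambda\ge\lambda_0$, every $K$-regular pair satisfies
\begin{equation}\label{eq:enc1}
 \Delta\ge\cM+\E[\one_G\psi(u)]+\tfrac\lambda2\tL_2\ge\cD+\tfrac\lambda2\tL_2.
\end{equation}
If moreover $\Omega\subset\{(x,y):|y|\le t\}$ is a Borel set and
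$0<\eta\le c/(1+t^2)$, then
\begin{equation}\label{eq:enc2}
 1-\E[\one_\Omega e^{-\eta\ell}]\ge\eta(\cD+\cE).
\end{equation}
\end{lemma}

\begin{proof}
The definition of $\psi$ gives the identity
\[
 \E u=\cM+\E[\one_G\psi(u)]+\E[\one_{G^c}(u-1)].
\]
By \eqref{eq:tails} and Lemma~\ref{lem:shift}, the last term is at least
$-C_1\cE\ge-C_1\tL_2$. This proves \eqref{eq:enc1} if $\lambda_0\ge2C_1$.

For \eqref{eq:enc2}, we start from
$2\,\one_\Omega e^{-\eta\ell}\le\one_\Omega e^{-2\eta u}+e^{-2\eta\lambda r}$.
For $\eta\le1/4$, concavity of $\theta\mapsto\theta^{4\eta}$ gives
$e^{-2\eta u}\le1+4\eta(e^{-u/2}-1)$. Expanding the square in $\cD$ shows that
\[
 2\,\E[\one_G(e^{-u/2}-1)]=\PP(G^c)-\cD.
\]
On $\Omega\setminus G$, \eqref{eq:tails} and the bound on $\eta$ give
$e^{-2\eta u}\le1+C\eta(1+|y|^2)$. Adding the contributions of $G$ and
$\Omega\setminus G$ and applying Lemma~\ref{lem:shift}, we find
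\[
 \E[\one_\Omega e^{-2\eta u}]\le1-2\eta\cD+C_2\eta\cE.
\]
Take $\lambda_0\ge C_2+2$, and decrease $c$ so that $2\eta\lambda_0\le1$. Then
$e^{-2\eta\lambda r}\le1-\eta\lambda_0(r\wedge1)$, and \eqref{eq:enc2} follows.
\end{proof}

We now pass from the encoder to the decoder. Integrating \eqref{eq:local}
directly would produce the square root in \eqref{eq:old}. We avoid it by
comparing total masses, which cancels the first-order term.

\begin{lemma}\label{lem:dec}
Under Assumption~\ref{ass:lip}, every $K$-regular pair satisfies
$\Hel(g)\le C(\cD+\cE')$.
\end{lemma}

\begin{proof}
Put $\rho_1=(1+|y|)\rho$, $G_1=\{\rho_1\le a\}$ and $G_2=\{\rho_1\le a'\}$, where
$a'\in(0,a]$ will depend only on $s$ and $K$. Then $G_2\subset G_1\subset G$, and
$(\rho\wedge1)^2\le2(r\wedge1)$ implies
\begin{equation}\label{eq:rho1}
 \E[\one_G\rho_1^2]+\PP(G_2^c)\le C\cE'.
\end{equation}
Fix $x$, let $y\in G_2$, and put $y'=T(y)$. Since $|y'-y|\le\rho(y)\le a'$ and
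$\rho$ is Lipschitz, we have $\rho_1(y')\le C\rho_1(y)$ and
$|h(y')-h(y)|\le Ka'$. For $a'$ small it follows that $y'\in G_1$ and, by the
uniqueness in Lemma~\ref{lem:local}, that $\zeta(y')=h(y)$. Hence $T$ is
injective on $G_2$, because $h$ is, and $q_0(T(y))\det J_T(y)=m(y)$ there. A
change of variables gives
\begin{equation}\label{eq:mass}
 \int_{G_1}q_0\,dy\ge\int_{G_2}m\,dy.
\end{equation}

Let $v_0=\log(p/q_0)$ on $G$. Since $v\le v_0$,
\[
 \Hel(g)\le2-2\E[\one_{G_1}e^{-v_0/2}]
 =\E[\one_{G_1}(1-e^{-v_0/2})^2]+\PP(G_1^c)+\big(1-\E[\one_{G_1}e^{-v_0}]\big).
\]
We use $e^{-u}\le2+2(1-e^{-u/2})^2$ in the first and third terms. On $G_1$,
\eqref{eq:local} gives $|v_0-u|\le C\rho_1\le C$, and so
\[
 (1-e^{-v_0/2})^2\le2(1-e^{-u/2})^2+C\rho_1^2e^{-u}
 \le C(1-e^{-u/2})^2+C\rho_1^2.
\]
By \eqref{eq:mass}, the third term is at most
$\cM+\E[\one_{G\setminus G_2}e^{-u}]\le2\cD+2\PP(G_2^c)$. The lemma now follows
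from \eqref{eq:rho1}.
\end{proof}

\subsection{Approximation by nearly reversible networks}\label{sec:approx}

We smooth the transport map so that it and its inverse are analytic, and then
approximate both with exponential accuracy. Exponential approximation of analytic
functions by networks is classical \cite{Mhaskar,DLM}. We need a version with one
hidden layer and polynomially bounded weights. Its proof combines an integral
representation in the manner of \cite{IM,Barron} with Carath\'eodory's theorem,
used as it is for normal mixtures in \cite{GV}.

\begin{lemma}\label{lem:scalar}
Let $\nu\ge D+3$ be an integer, $L,U\ge1$ and $\Lambda\ge\nu$. Let
$F\in C^\infty(\R^D)$ be supported in $Q=[-L,L]^D$, with $|F|\le U$ and
$|\partial_i^\nu F|\le U\Lambda^\nu$ for each $i$. Then there is a function
$\sum_{j\le n}\alpha_j\sigma(\xi_j\cdot w+b_j)$ within
$CU(L\Lambda)^{D+4}e^{-\nu}$ of $F$ in $C^2(Q)$, with $n\le C(\nu L\Lambda)^D$
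and with all parameters bounded by $CU(L\Lambda)^{D+1}$.
\end{lemma}

\begin{proof}
Integration by parts gives
$|\widehat F(\xi)|\le(2L)^DU\min\{1,(\Lambda/|\xi|_\infty)^\nu\}$. Restricting
the Fourier inversion integral to $|\xi|_\infty\le e\Lambda$ therefore costs at
most $CU(L\Lambda)^{D+2}e^{-\nu}$ in $C^2$. The function
$\varpi(t)=\sigma(t+1)-\sigma(t-1)$ and its first two derivatives are
$O(e^{-2|t|})$, and
$c_0=\int\varpi(t)e^{-it}dt=2\pi\sin(1)/\sinh(\pi/2)\ne0$. Thus
\[
 e^{i\xi\cdot w}=c_0^{-1}\int_\R\varpi(\xi\cdot w-b)e^{ib}\,db.
\]
On $Q$ we have $|\xi\cdot w|\le S:=eDL\Lambda$, so restricting this integral to
$|b|\le S+\nu$ adds an error of the same order as before. Taking real parts, we
have approximated $F$ by $\int\sigma(\xi\cdot w+b)\,d\mu(\xi,b)$. Here $\mu$ is a
signed measure on $\{|\xi|_\infty\le e\Lambda,\ |b|\le S+\nu+1\}$ of total
variation $V\le CU(L\Lambda)^{D+1}$.

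If a function is analytic and bounded by $M$ in the Bernstein ellipse of
parameter $\varrho>1$, its Chebyshev truncation of degree $l$ has error at most
$2M\varrho^{-l}/(\varrho-1)$ on $[-1,1]$ \cite[Theorem 8.2]{Trefethen}. Apply
this to $t\mapsto\sigma''(St+b)$ with $\varrho=1+1/S$ and
$l=\lceil2S\nu\rceil$. The ellipse lies in $|\operatorname{Im}t|\le1/S$, so $M$
is an absolute constant. Integrate twice and substitute $t=\xi\cdot w/S$. This
yields polynomials $P_{\xi,b}(w)$ of degree at most $l+2$, depending continuously
on $(\xi,b)$, with
\[
 \|\sigma(\xi\cdot w+b)-P_{\xi,b}\|_{C^2(Q)}\le CS^3e^{-\nu}.
\]
The polynomial $\int P_{\xi,b}\,d\mu$ lies in the convex hull of the compact set
$\{\pm VP_{\xi,b}\}$, in a space of dimension at most $(l+3)^D$. By
Carath\'eodory's theorem it equals $\sum_{j\le n}\alpha_jP_{\xi_j,b_j}$, with
$n\le(l+3)^D+1$ and $\sum_j|\alpha_j|\le V$. Passing from neurons to polynomials
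and back costs at most $CVS^3e^{-\nu}$.
\end{proof}

Below, the $C^\beta$ norm is the maximum of the sup norms of the derivatives of
order at most $\lceil\beta\rceil-1$ and the H\"older seminorms, with exponent
$\beta-\lceil\beta\rceil+1$, of those of the highest order.

\begin{assum}\label{ass:smooth}
Assumption~\ref{ass:lip} holds for all $x\in\R^d$, and for some $\beta\ge1$ we
have $\|k(\cdot,0)\|_{C^\beta(\R^d)}\le A$ and $\|J_k\|_{C^\beta(\R^D)}\le A$.
\end{assum}

\begin{lemma}\label{lem:pair}
Let $k$ be as in Assumption~\ref{ass:smooth}. There are $K_0,c,C$, depending only
on $d,s,A,\beta$, with the following properties. For $0<\tau\le c$ there is a
conditional density $p_\tau$ such that
\begin{equation}\label{eq:ptau}
 |\log(p_\tau/p_k)|\le C\tau^\beta(1+|y|^2).
\end{equation}
For $L\ge C$ and any integer $\nu\ge C\log(L/\tau)$, there is a pair of networks
\eqref{eq:net}, of width at most $C(\nu^2L^2/\tau)^D$ and with parameters bounded
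by $CL(\nu L^2/\tau)^{D+1}$, such that:
\begin{enumerate}
\item[(i)] on $[-L,L]^D$, \eqref{eq:reg} holds with $K=K_0$, and
$|g(x,z)-z|\le1$ whenever $|z|=L$;
\item[(ii)] on $\{|w|\le cL\}$, $r\le e^{-\nu/2}$ and
$|\log(m/p_\tau)|\le e^{-\nu/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Smoothing.} Let $\Psi$ be a real kernel on $\R^D$ whose Fourier transform
is smooth, compactly supported, and equal to one near the origin. Put
$k_\tau=k*\tau^{-D}\Psi(\cdot/\tau)$. The formula
$k(x,y)=k(x,0)+\int_0^1J_k(x,ty)y\,dt$ shows that $k$ has $C^\beta$ norm at most
$C(1+t)$ on $\{|y|\le t\}$. All moments of $\Psi$ of positive order vanish, so
Taylor's theorem gives
\[
 |k_\tau-k|\le C\tau^\beta(1+|y|),\qquad \|J_{k_\tau}-J_k\|\le C\tau^\beta.
\]
For small $\tau$, the map $k_\tau(x,\cdot)$ is a $1/(2A)$-Lipschitz perturbation
of $k(x,\cdot)$. It is thus a diffeomorphism, with a $2A$-Lipschitz inverse that
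we denote by $k_\tau^{-1}(x,\cdot)$. The density $p_\tau=p_{k_\tau}$ satisfies
\eqref{eq:ptau}.

\emph{Analyticity.} The kernel $\Psi$ is entire, and $\Psi(\cdot+i\theta)$ is a
Schwartz function uniformly in $|\theta|\le1$. Hence $k_\tau$ is entire. Since
$\beta\ge1$, we may put the derivatives on $k$ to obtain, for
$|\operatorname{Im}w|\le\tau$,
\[
 |k_\tau|+\|\partial_xk_\tau\|\le C(1+|y|),\qquad
 \|J_{k_\tau}\|+\|\partial_wJ_{k_\tau}\|\le C.
\]
Fix a real point $(x_0,z_0)$ and let $y_0=k_\tau^{-1}(x_0,z_0)$, so that
$|y_0|\le C(1+|z_0|)$. For complex $(x,z)$ within $c\tau/(1+|z_0|)$ of
$(x_0,z_0)$, the map
\[
 y\longmapsto y-J_{k_\tau}(x_0,y_0)^{-1}\big(k_\tau(x,y)-z\big)
\]
is a $\frac12$-contraction of the complex ball $|y-y_0|\le\tau/2$ into itself.
Its fixed point is holomorphic in $(x,z)$ and extends $k_\tau^{-1}$. Let $F$ be a
component of $k_\tau(x,y)-y$ or of $k_\tau^{-1}(x,y)-y$. Cauchy's estimates give
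$|\partial_i^lF|\le CL\,l!\,(CL/\tau)^l$ on $[-L,L]^D$ for all $l\ge0$. In
addition, $F(x,0)$ and the first and second $y$-derivatives of $F$ are bounded
by $C$.

\emph{Localization.} We use the standard cutoff obtained by iterated convolution
\cite[Sections 1.3--1.4]{Hormander}. Fix a smooth $\chi_0:\R\to[0,1]$ that equals
one for $|t|\le1/(4D)$ and vanishes for $|t|\ge1/(2D)$. Convolve
$\chi_0(\cdot/L)$ with $\nu$ copies of the uniform density on
$[-1/(2\nu),1/(2\nu)]$, and let $\chi$ be the $D$-fold tensor product of the
result. For $L\ge4D$, the function $\chi$ equals one when $|w|\le L/(8D)$ and
vanishes when $|w|\ge L$. Its first and second derivatives are $O(1/L)$, and
$|\partial_i^l\chi|\le(2\nu)^l$ for $l\le\nu$. By the Leibniz rule,
Lemma~\ref{lem:scalar} applies to $\chi F$ with $U=CL$ and $\Lambda=C\nu L/\tau$.
Applying it to every component gives networks $h,g$ of the stated size, with
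error in $C^2([-L,L]^D)$ at most
\[
 \delta=CL(\nu L^2/\tau)^{D+4}e^{-\nu}.
\]
For any given $C'$, the condition $\nu\ge C\log(L/\tau)$ with $C$ large ensures
that $C'L\delta\le e^{-\nu/2}$.

The value of $\chi F$ at $y=0$ and its first two $y$-derivatives are bounded by
$C$, and $\chi F$ vanishes when $|w|\ge L$. This proves (i). If $|w|\le cL$, then
$\chi=1$ within distance one of both $w$ and $(x,k_\tau(w))$. There $h$ and $g$
are $C\delta$-close in $C^1$ to $k_\tau$ and $k_\tau^{-1}$. These two maps are
exact inverses, with bounded first and second derivatives in the second argument.
Hence $r\le C\delta$ and $|\log(m/p_\tau)|\le CL\delta$, which proves (ii).
\end{proof}

\begin{lemma}\label{lem:dense}
Suppose that $\E|Y|^2<\infty$ and $\E|\log p(Y|X)|<\infty$. For each
$\epsilon>0$ there is a map $k$ as in Assumption~\ref{ass:smooth}, with
$\beta=1$ and some $A$, such that $\E\log(p/p_k)<\epsilon$.
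\end{lemma}

\begin{proof}
For a bounded function $b(x,y)$, put $Z_b(x)=\int e^b\phi\,dy$ and
$p^b=e^b\phi/Z_b$. Let $b_M$ be the function $\log(p/\phi)$ clipped to $[-M,M]$.
Then $Z_{b_M}\le1+e^{-M}$. Since $\E|\log(p/\phi)|<\infty$, we have
$\E\log(p/p^{b_M})<\epsilon$ for $M$ large. Approximate $b_M$, almost everywhere
for the product of the laws of $X$ and $Z$, by functions $b\in C_c^\infty(\R^D)$
with $|b|\le M$. By dominated convergence, one of them satisfies
$\E\log(p/p^b)<\epsilon$. For a smooth cutoff $\theta:\R^s\to[0,1]$ with compact
support, set
\[
 \tilde p=\phi\,\Big(1-\theta+\theta e^b\,
 \frac{\int\theta\phi\,dy}{\int\theta e^b\phi\,dy}\Big).
\]
This is a conditional density with $|\log(\tilde p/\phi)|\le2M$, and it tends to
$p^b$ as $\theta\uparrow1$. We may thus assume that
$\E\log(p/\tilde p)<\epsilon$.

We finish with Moser's construction \cite{Moser}. The function $\tilde p-\phi$
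belongs to $C_c^\infty(\R^D)$ and has zero integral in $y$ for every $x$. The
Poincar\'e lemma with compact supports, with $x$ as a parameter, gives
$V\in C_c^\infty(\R^D;\R^s)$ such that $\operatorname{div}_yV=\tilde p-\phi$. The
densities $(1-t)\tilde p+t\phi$ solve the continuity equation with velocity
$V/((1-t)\tilde p+t\phi)$. The time-one flow $k$ of this velocity therefore
satisfies $p_k=\tilde p$. It is smooth, and $k(x,y)=y$ outside a compact subset
of $\R^D$.
\end{proof}

\subsection{Uniform Monte Carlo error of the loss function}\label{sec:mc}

The next lemma is an exponential-moment bound of the type developed in
\cite{BC,Zhang}. It does not require $me^{-\lambda r}$ to be a density.

\begin{lemma}\label{lem:mc}
Let $N\ge2$, $n,B,\lambda\le N^{c_1}$ and $0<\eta\le1/2$, and let
$\Omega\subset\{|w|\le N\}$ be a Borel set. With probability at least
$1-N^{-n}-N\,\PP(W\notin\Omega)$, all training points lie in $\Omega$ and every
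pair in $\cF(n,B)$ satisfies
\begin{equation}\label{eq:mc}
 \Gamma:=1-\E[\one_\Omega e^{-\eta\ell}]
 \le\eta\Delta_N+\frac{Cn\log N}{\eta N},
\end{equation}
where $C$ depends only on $d,s,c_1$.
\end{lemma}

\begin{proof}
Write $\omega=me^{-\lambda r}$, so that $e^{-\ell}=\omega/p$. Uniformly on
$\Omega$, the value of $\omega$ is an $N^C$-Lipschitz function of the $O(n)$
network parameters. Put $\delta=N^{-1/\eta}/(2(2N)^s)$. A grid in parameter space
gives a set of $M\le\exp(Cn\log N/\eta)$ functions $\omega'$ such that every
$\omega$ is within $\delta$ of one of them on $\Omega$. For each $\omega'$, let
$F=\one_\Omega((\omega'+\delta)/p)^\eta$. By Markov's inequality and a union
bound, with probability at least $1-N^{-n}$ all these functions satisfy
\[
 \prod_{i=1}^NF(W_i)\le MN^n(\E F)^N.
\]
If $\omega'$ is the grid function for $\omega$, then $F\ge e^{-\eta\ell}$ on
$\Omega$. Subadditivity of $t^\eta$ and Jensen's inequality give
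\[
 \E F\le1-\Gamma+\big(2\delta\,\E[\one_\Omega/p]\big)^\eta\le1-\Gamma+1/N.
\]
When all $W_i$ lie in $\Omega$, taking logarithms yields
$-\eta\Delta_N\le-\Gamma+(1+\log M+n\log N)/N$.
\end{proof}

We also record a simple fact about any positive conditional density $\tilde p$.
The variable $S_N(\tilde p)=N^{-1}\sum_i\log(p/\tilde p)(W_i)$ satisfies
$\Etr e^{-NS_N}\le1$. Its negative part thus has mean at most $1/N$, and
\begin{equation}\label{eq:pos}
 \Etr\,(S_N(\tilde p))_+\le\E\log(p/\tilde p)+1/N.
\end{equation}

\subsection{Convergence of the KL divergence}\label{sec:kl}

We need a truncated comparison between divergences, in the spirit of \cite{WS}.

\begin{lemma}\label{lem:kl}
Let $0<\eta\le1/2$ and $I_\eta=1-\E e^{-\eta v}$. Then $I_\eta\le\Hel(g)$ and
\[
 \KL(g)\le6I_\eta/\eta+\E(v-1/\eta)_+.
\]
\end{lemma}

\begin{proof}
The function $\eta\mapsto I_\eta$ is concave and nonnegative on $(0,1]$. Hence
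$I_\eta\le2I_{1/2}=\Hel(g)$. Let $F(t)=(1-e^{-\eta t})/\eta-(1-e^{-t})$, so that
$F(0)=0$ and $F'(t)=e^{-\eta t}-e^{-t}$. The derivative $F'$ has the sign of
$\psi'$. We have $|F'|\ge|\psi'|/2$ for $t\le0$, and $F'\ge\psi'/(2e)$ for
$0\le t\le1/\eta$. Since $\psi'\le1$, it follows that
$\psi(t)\le6F(t)+(t-1/\eta)_+$ for all $t$. It remains to note that
$\KL(g)=\E\psi(v)+I_1$ and $I_\eta/\eta=\E F(v)+I_1$.
\end{proof}

\begin{theorem}[Exact penalization]\label{thm:exact}
Let Assumption~\ref{ass:lip} hold and let $K\ge1$. There are $\lambda_0$ and $C$,
depending only on $s,A,K$, such that for all $\lambda\ge\lambda_0$ every
$K$-regular pair satisfies $\Delta\ge\frac\lambda2\tL_2\ge0$ and
\begin{equation}\label{eq:exact}
 \Hel(g)\le C\Delta\Big(1+\frac{\log_+(1/\Delta)}\lambda\Big),\qquad
 \Hel(g)\le C\Big[(\tL_1-H)_++\tL_2\log\Big(e+\frac1{\tL_2}\Big)\Big].
\end{equation}
If every $y$ has a preimage $z$ under $g(x,\cdot)$ with $|z|\le K(1+|y|)$, then
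both bounds hold for $\KL(g)$.
\end{theorem}

Here $0\log(1/0)=0$. Thus $\Delta=0$ forces exact reversibility and an exact
sampler. The KL bounds need some condition on the range of $g$, by
Remark~\ref{rem:skip}.

\begin{proof}
The first claim is \eqref{eq:enc1}. Lemmas~\ref{lem:enc} and \ref{lem:dec} give
$\Hel(g)\le C(\Delta+\cE')$. Under the range condition, \eqref{eq:q} and
$p\le A^s$ give $v\le C(1+|y|^2)$ almost everywhere. On $G$, \eqref{eq:local}
gives $v\le u+C\rho_1$ with $\rho_1=(1+|y|)\rho$, and so
\[
 (v-2)_+\le(u-1)_++(C\rho_1-1)_+\le\psi(u)+C^2\rho_1^2.
\]
By \eqref{eq:enc1}, \eqref{eq:rho1} and Lemma~\ref{lem:shift}, we get
$\E(v-2)_+\le C(\Delta+\cE')$. Lemma~\ref{lem:kl} with $\eta=1/2$ now shows that
$\KL(g)\le C(\Delta+\cE')$ as well.

Taking $t^2=C\log(e/\cE)$ in \eqref{eq:EE} gives $\cE'\le C\cE\log(e/\cE)$. The
right side is increasing in $\cE\in[0,1]$. The first bound follows from
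$\cE\le\min\{1,2\Delta/\lambda\}$ and $\lambda\ge2$. The second follows from
$\cE\le\min\{1,\tL_2\}$ on taking $\lambda=\lambda_0$.
\end{proof}

\begin{theorem}[Consistency]\label{thm:cons}
Suppose that $W$ has finite moments of every order and that
$\E|\log p(Y|X)|<\infty$. Let $(\hat h,\hat g)$ be trained over $\cF(n,B)$, with
$n=B=\lceil N^{1/10}\rceil$ and $\lambda=N^{5s}$. Then
\[
 \lim_{N\to\infty}\Etr\KL(\hat g)=0.
\]
\end{theorem}

\begin{proof}
Constants in this proof may depend on the target and on a fixed $\epsilon>0$. By
Lemma~\ref{lem:dense} and \eqref{eq:ptau}, we can fix $k$ and $\tau$ such that
$\E\log(p/p_\tau)<\epsilon$. Apply Lemma~\ref{lem:pair} with
$L=N^{1/(20D+40)}$ and $\nu=\lceil\log^2N\rceil$, and let
$\Omega=\{|w|\le cL\}$. For large $N$, the resulting pair belongs to $\cF(n,B)$,
and $(1+\lambda)e^{-\nu/2}\le1/N$. Comparing the trained pair with it, we get
\begin{equation}\label{eq:compare}
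 \Delta_N(\hat h,\hat g)\le S_N(p_\tau)+2/N
 \qquad\text{whenever all }W_i\in\Omega.
\end{equation}

By \eqref{eq:point}, every pair in $\cF(n,B)$ satisfies $v\le\ell+\delta_N$
almost everywhere on $\Omega$, where
\[
 \delta_N=CN^{2(8s+2)/5}L^4N^{-5s}\longrightarrow0.
\]
Take $1/\eta=2C_*(nB)^2$. Since $\E e^{-\eta v}\le1$, for large $N$ we obtain
\begin{equation}\label{eq:IG}
 I_\eta\le\Gamma+2\eta\delta_N.
\end{equation}
On the event of Lemma~\ref{lem:mc}, Lemma~\ref{lem:kl} and \eqref{eq:floor} give
\[
 \KL(\hat g)\le6S_N(p_\tau)+\frac{12}N+\frac{Cn\log N}{\eta^2N}+12\delta_N
 +\E\Big(\log p+|Y|^2-\frac1{2\eta}\Big)_+.
\]
The third term is $O(N^{-1/10}\log N)$, and the last tends to zero by
integrability. By the moment assumption, the complementary event has probability
$O(1/N)$. On that event $\KL(\hat g)\le CN^{2/5}$, by \eqref{eq:floor}. Hence
\eqref{eq:pos} gives $\limsup_N\Etr\KL(\hat g)\le6\epsilon$.
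\end{proof}

\begin{theorem}[Rate of convergence]\label{thm:rate}
Let Assumption~\ref{ass:smooth} hold, and let $X$ have any law on $[0,1]^d$. Put
$n=\lceil N^{D/(2\beta+D)}\rceil$ and $R=\log N$. Let $\cF_N$ consist of the
pairs in $\cF(n,N)$ with $|g(x,z)-z|\le R/2$ for $x\in[0,1]^d$ and $|z|=R$.
Suppose that $(\hat h,\hat g)$ is trained in one of the following two ways.
\begin{enumerate}
\item[(a)] Fix $K\ge K_0$, with $K_0$ from Lemma~\ref{lem:pair}, and fix any
$\lambda\ge\lambda_1$, where $\lambda_1$ is a threshold depending only on
$s,A,K$. Train over the pairs in $\cF_N$ that satisfy \eqref{eq:reg} on
$[0,1]^d\times\{|y|\le R\}$.
\item[(b)] Take $\lambda=N^{42s}$ and train over all of $\cF_N$.
\end{enumerate}
Then, for $N\ge N_0$,
\[
 \Etr\KL(\hat g)\le C(\log N)^{8\beta+4}\,N^{-2\beta/(2\beta+D)}.
\]
The constants $C,N_0$ depend only on $d,s,A,\beta$ and, in case (a), on $K$ and
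$\lambda$.
\end{theorem}

\begin{proof}
Let $\eta=R^{-2}$ and $\Omega=[0,1]^d\times\{|y|\le R^{2/3}\}$. Throughout, $N$
is large, and $O(N^{-\infty})$ denotes a quantity that decays faster than every
power of $N$, uniformly over the class.

\emph{Step 1: a lower bound on $q$.} Let $(h,g)\in\cF_N$ and $|y|<R/2$. Then
$(g(z)-y)\cdot z>0$ on the sphere $|z|=R$, so by Brouwer's theorem $y$ has a
preimage in the ball $|z|\le R$. Since $|\det J_g|\le N^C$, we get
$v\le R^2/2+C\log N\le R^2$ for almost every such $y$. For $|y|\ge R/2$ we use
\eqref{eq:floor} and \eqref{eq:tails}. Thus $\E(v-R^2)_+=O(N^{-\infty})$, and
Lemma~\ref{lem:kl} gives
\begin{equation}\label{eq:step1}
 \KL(g)\le6R^2I_\eta+O(N^{-\infty})\le6R^2\Hel(g)+O(N^{-\infty}).
\end{equation}

\emph{Step 2: the KL error in terms of $\Gamma$.} We claim that every pair in the
training class satisfies
\begin{equation}\label{eq:step2}
 \KL(g)\le CR^6\,\Gamma_++C/N.
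\end{equation}
In case (b), \eqref{eq:point} and $nB^3\le N^4$ give $v\le\ell+1/N$ on $\Omega$.
So \eqref{eq:IG} holds with $\delta_N=1/N$, and \eqref{eq:step1} proves the
claim.

In case (a), fix a smooth function $\theta$, supported in the open unit ball of
$\R^s$ and equal to one on the ball of radius $1/2$. Put
$h^\sharp(x,y)=\theta(y/R)h(x,y)$ and $g^\sharp(x,z)=\theta(z/R)g(x,z)$. This
pair is $K'$-regular with $K'=C(s)K$. We set $\lambda_1=\lambda_0(s,A,K')$. Since
$K(1+R^{2/3})<R/2$, the two pairs have the same loss $\ell$ on $\Omega$, and
hence the same $\Gamma$. Since $\eta(1+R^{4/3})\to0$, inequality \eqref{eq:enc2}
applies to $(h^\sharp,g^\sharp)$. Together with Lemma~\ref{lem:dec} and
\eqref{eq:EE} at $t=R$, it gives
\[
 \Hel(g^\sharp)\le CR^4\Gamma+O(N^{-\infty}).
\]
The variables $g(x,Z)$ and $g^\sharp(x,Z)$ agree unless $|Z|>R/2$. By the
triangle inequality for the Hellinger distance,
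$\Hel(g)\le2\Hel(g^\sharp)+O(N^{-\infty})$. Now \eqref{eq:step1} proves
\eqref{eq:step2}.

\emph{Step 3: a comparison pair.} Apply Lemma~\ref{lem:pair} with $L=R$,
$\nu=\lceil C_3\log N\rceil$ and $\tau=C_4R^4n^{-1/D}$. Here $C_3$ is chosen so
that the lemma applies and $(1+\lambda)e^{-\nu/2}\le1/N$, and then $C_4\ge1$ is
chosen so that the width is at most $n$. The parameters are bounded by
$Cn^{(D+1)/D}\le N$, because $2\beta>1$. By part (i) of the lemma, the pair
belongs to the training class. Since $\Omega\subset\{|w|\le cL\}$, part (ii)
gives \eqref{eq:compare}. Moreover, by \eqref{eq:ptau},
$\psi(t)\le t^2e^{|t|}$ and the Gaussian tails of $Y$,
\[
 \E\log(p/p_\tau)=\E\psi\big(\log(p/p_\tau)\big)\le C\tau^{2\beta}.
\]

\emph{Step 4: conclusion.} By \eqref{eq:tails}, the event of Lemma~\ref{lem:mc}
fails with probability $O(N^{-\infty})$. By \eqref{eq:floor}, we always have
$\KL(\hat g)\le CN^4$. Combining \eqref{eq:step2}, \eqref{eq:mc},
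\eqref{eq:compare} and \eqref{eq:pos}, we obtain
\[
 \Etr\KL(\hat g)\le CR^4\tau^{2\beta}+CR^9n/N
 \le CR^{8\beta+4}N^{-2\beta/(2\beta+D)}.\qedhere
\]
\end{proof}

A standard Assouad argument shows that the exponent is optimal for this class of
targets.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $X$ be uniform on $[0,1]^d$, $\beta\ge1$ and $A\ge2$. For large $N$, every
estimator of the conditional law has expected KL error at least
$cN^{-2\beta/(2\beta+D)}$ for some target satisfying
Assumption~\ref{ass:smooth}.
\end{theorem}

\begin{proof}
Let $1/\tau=\lceil N^{1/(2\beta+D)}\rceil$, and divide $[0,1]^D$ into
$M=\tau^{-D}$ cubes $Q_j=w_j+[0,\tau]^D$. Fix a nonzero
$\vartheta\in C_c^\infty((0,1)^D)$. For $\omega\in\{0,1\}^M$, put
\[
 k_\omega(x,y)=y+\tau^{\beta+1}\sum_{j=1}^M\omega_j\,
 \vartheta\big((w-w_j)/\tau\big)e_1.
\]
If $\vartheta$ is small enough in $C^{\beta+1}$, all these maps satisfy
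Assumption~\ref{ass:smooth}. Outside the cubes $p_{k_\omega}=\phi$. On $Q_j$ the
density depends only on $\omega_j$, and equals
\[
 \phi(y)\Big[1+\omega_j\Big(\tau^\beta(\partial_{y_1}\vartheta)
 \big((w-w_j)/\tau\big)+O(\tau^{\beta+1})\Big)\Big].
\]
The square roots of its two possible values are thus at squared distance of order
$\tau^{2\beta+D}\asymp1/N$ in $L^2(Q_j)$. In particular, the laws of the training
set under neighboring $\omega$ have Hellinger affinity bounded away from zero. By
Assouad's lemma \cite[Theorem 2.12]{Tsybakov}, any estimator of $\omega$ then has
at least $cM$ wrong coordinates on average, for some $\omega$.

Given an estimated law with absolutely continuous part $q$, estimate $\omega_j$
by the value whose square-root density is nearer to $\sqrt q$ in $L^2(Q_j)$. Each
wrong coordinate contributes at least $c\tau^{2\beta+D}$ to the squared Hellinger
error. The expected KL error is therefore at least $c\tau^{2\beta}$.
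\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Forward and inverse problems with additive noise}

Let $X$ be uniform on $[0,1]^d$ and $Y=f(X)+\Sigma(X)\xi$. Suppose that $f$ and
the matrix $\Sigma$ are bounded and measurable, and that $\log|\det\Sigma|$ is
integrable. Let $\xi$ be independent of $X$, with a bounded density and finite
moments of every order. Then $\log p(Y|X)$ is integrable, and
Theorem~\ref{thm:cons} applies to the forward problem.

It applies to the inverse problem too. Indeed,
$\log p(X|Y)+\log p_Y(Y)=\log p(Y|X)$. Each term on the left has an integrable
negative part, because $X$ and $Y$ have finite second moments, so each is
integrable. This covers the Laplace noise, the heteroscedastic noise whose scale
vanishes at some inputs, and the bimodal posteriors that are tested numerically
in \cite[Section 5.1]{Y24}. The first two violate the tail and boundedness
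assumptions of the analysis there.

If $\xi$ is standard normal and $f,\Sigma,\Sigma^{-1}\in C^\beta(\R^d)$, then
$k(x,y)=\Sigma(x)^{-1}(y-f(x))$ satisfies Assumption~\ref{ass:smooth}, and
Theorem~\ref{thm:rate} applies to the forward problem.

\subsection{Sharpness of the loss-to-error bound}

In the remaining examples $p(y|x)=\phi(y)$, and $y_R=Re_1$ with $R\to\infty$.
Exactly inverse pairs have $\KL(g)=\Delta$, so the term $\Delta$ in
\eqref{eq:exact} is needed. We show that the logarithmic term is needed when
$s\ge2$.

Fix a nonzero $\vartheta\in C_c^\infty((0,1))$. Let $S_R$ rotate the first two
coordinates of $\xi\in\R^s$ through the angle $\vartheta(|\xi|)/R$, and take
\[
 h(y)=y,\qquad g(z)=y_R+R^{-1}S_R\big(R(z-y_R)\big).
\]
These pairs are $K$-regular and satisfy the range condition of
Theorem~\ref{thm:exact}, with $K$ independent of $R$. The map $g$ preserves
volume. We have $\tL_1=H$, and so $\Delta=\lambda\tL_2$. At $y=y_R+\xi/R$ with
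$|\xi|\le1$, we have $\phi(y)\asymp\phi(y_R)$ and
\[
 r=R^{-2}|S_R\xi-\xi|^2,\qquad
 v=(S_R^{-1}\xi-\xi)_1=R^{-1}\vartheta(|\xi|)\xi_2+O(R^{-2}).
\]
Both vanish elsewhere. Hence $\tL_2\asymp\phi(y_R)R^{-s-4}$ and
\[
 \Hel(g)\asymp\KL(g)=\E\psi(v)\asymp\phi(y_R)R^{-s-2}
 \asymp\tL_2\log(1/\tL_2)\ge\frac\Delta\lambda\log\frac1\Delta.
\]

\subsection{The role of the derivative bounds}

Without derivative bounds, the continuous loss is unbounded below for every
$\lambda$. To see this, take $g=0$ and $h_i(y)=\sin(ty_i)$. Then $\tL_2=s+1$,
whereas $\tL_1=-s\log t+O(1)$ as $t\to\infty$. A related degeneracy of injective
flows is described in \cite{FIF}.

For $s\ge2$, a bound on first derivatives alone does not make the penalty exact.
It suffices to treat $s=2$ and to leave any other coordinates fixed. Choose a
smooth function $F$ on $[-\pi/4,\pi/4]$ with $F'\ge1$, equal to $\theta$ near the
left endpoint and to $\theta+2\pi$ near the right endpoint. Its mean slope is
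five, so we can arrange that $F'\ge4$ outside arbitrarily short end intervals.
With $\gamma=(F')^{-1/2}$, we may therefore assume that
\[
 I=\int_{-\pi/4}^{\pi/4}\frac{\gamma\cos F-\cos\theta}{\cos^3\theta}\,d\theta<0.
\]
Let $g$ be the identity. In polar coordinates $(t,\theta)$ centered at $y_R$, let
$h$ send $(t,\theta)$ to $(\gamma(\theta)t,F(\theta))$ for $|\theta|\le\pi/4$,
and let $h$ be the identity elsewhere. Then $h(0)=0$, the Lipschitz constant of
$h$ is independent of $R$, and $\det J_h=1$ away from $y_R$. In the sector,
\[
 \ell=Rt(\gamma\cos F-\cos\theta)+O\big((1+\lambda)t^2\big),\qquad
 \phi(y)=\phi(y_R)e^{-Rt\cos\theta-t^2/2},
\]
and $\ell=0$ outside it. Integration gives
\[
 \Delta=\phi(y_R)\big[2IR^{-2}+O\big((1+\lambda)R^{-4}\big)\big].
\]
For every fixed $\lambda$, this is negative once $R$ is large. A non-injective
Lipschitz encoder then has a smaller loss than the true transport map.

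\section{Conclusion}\label{sec:con}

The reversibility penalty of the conditional PR-NF is enough to guarantee
convergence, although neither network is required to be invertible. The trained
model is consistent for all targets with finite moments and finite conditional
entropy. For smooth targets it is nearly minimax, and under derivative
constraints a fixed penalty weight suffices. The results concern near-minimizers
of the training loss, and do not show that a particular optimizer finds them. The
width in Theorem~\ref{thm:rate} depends on the smoothness, and we have not
optimized the logarithmic factor in that theorem or the size of the penalty
weights.

\end{document}
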